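# THE NUMBER OF ADAPTIVELY CHOSEN EXPRESSION PATTERNS REQUIRED TO IDENTIFY A RANDOM BOOLEAN NETWORK

Claude

*Autonomous unpublished manuscript*

Akutsu, Miyano and Kuhara (PSB99, 17–28, 1999) showed that a Boolean network with $n$ nodes and indegree at most $K$ is identified by $O(K4^K\log n)$ random state transitions. They also showed by counting that $\Omega(2^K+K\log n)$ transitions are needed. This paper determines how closely the counting bound can be approached on the random networks used in their experiments, when INPUT patterns are chosen adaptively and computing time is unrestricted. For large $n$ and $2\le K\le\frac12\log n$, the optimal number of experiments is

$$2^K+\Theta\Big(K\log n+2^K\max\big\{0,\ \log n-\tfrac34 2^K\big\}\Big).$$

This number is not monotone in $K$. Near $K=\log\log n$, giving each gene two more inputs lowers it from order $\log^2 n$ to order $\log n\log\log n$. When $3\log n\le 2^K\le\sqrt n$, two batches with $2^K+O(K\log n)$ experiments in total suffice, whereas one batch needs $\Omega(2^K\log n)$. The main step is to show that, in this range and with high probability, exactly $2^K$ patterns display all $n$ truth tables simultaneously.

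## 1 Introduction

Akutsu, Miyano and Kuhara [3] proved that a Boolean network of bounded indegree is determined by logarithmically many random INPUT/OUTPUT pairs. Their lower bound $\Omega(2^K+K\log n)$ compares the description length of a network with the $n$ bits supplied by one OUTPUT. The two terms of this bound are added, while the corresponding quantities in their upper bound are multiplied. We ask whether the additive bound can be reached by choosing the experiments well.

Related bounds are known in learning theory. Damaschke [5] and Bshouty and Costa [4] studied fixed sets of patterns that identify every function of $K$ variables, and hence every network. Such sets exist with $O(K2^K\log n)$ patterns, and nonadaptive methods need $\Omega(2^K\log n)$ [4,7,13]. A *single* function can be learned with error probability $\delta\le 1/K$ from $O(K\log n+2^K\log\frac1\delta)$ adaptive queries [4]. However, those queries are tailored to one function, and in a network each experiment has to serve $n$ functions. Rosenkrantz *et al.* [12] learn several classes of networks from polynomially many active queries.

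Even when the wiring is known, reading all truth tables at once is a nontrivial problem. It has been studied as pseudo-exhaustive testing [2,9] and as the construction of variable strength covering arrays. For example, Moura, Raaphorst and Stevens [11] obtain $O(2^K(K+\log(d+1)))$ patterns when each input set meets at most $d$ others. On a random wiring, the general bounds known to us exceed $2^K$ by a factor that grows with $K$.

This paper gives matching upper and lower bounds for the random networks of Section 4.1 of [3], for $2\le K\le\frac12\log n$. There are two main ingredients.

The first is a lower bound against all adaptive algorithms that counting does not detect. About $n2^{-\frac34 2^K}$ nodes happen to ignore their last two inputs, and it is expensive to make sure that they really do. This costs about $2^{K-2}(\log n-\frac34 2^K)$ experiments. For $2^K\ge1.2\log n$ we match this term, including its constant factor, up to an additive $O(K\log n)$.

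The second is a construction. If $\log n\le 2^K\le\sqrt n$, then with high probability there are $2^K$ patterns in which every node receives every assignment of its inputs exactly once. No experiment is wasted on any node.

## 2 Random Boolean Network and Its Adaptive Identification

### 2.1 Random Boolean Network

Let $V$ be a set of $n$ nodes. Independently for each $v\in V$, choose a uniformly random tuple $S_v=(u_{v1},\dots,u_{vK})$ of distinct nodes and a uniformly random truth table on $K$ variables. Together they define a function $f_v:\{0,1\}^V\to\{0,1\}$. The *network* is the map $F=(f_v)_{v\in V}$, and $S=(S_v)_{v\in V}$ is its *wiring*. We also regard $S_v$ as a set. The *outdegree* of a node is the number of tuples containing it.

The *influence* of $u$ on $f_v$ is the probability that flipping $x_u$ changes $f_v(x)$, for uniform $x$. Node $u$ is *relevant* if its influence is positive.

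Logarithms are to base 2, and $H_2$ is the binary entropy function. We write

$$q=2^K,\qquad \Lambda=\max\{0,\ \log n-\tfrac34q\}.$$

**Throughout, $n$ is sufficiently large and $2\le K\le\frac12\log n$.** Implied constants are absolute. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$, uniformly in $K$.

### 2.2 Identification Problem

An *experiment* chooses any INPUT pattern $x\in\{0,1\}^V$ and observes the OUTPUT $F(x)$. An algorithm knows $n$ and $K$, may be randomized, and may use earlier OUTPUTs to choose the next INPUT. A *batch* is a group of experiments chosen together. The algorithm *identifies* the network if it outputs every function $f_v$ correctly.

Let $m(n,K)$ be the least $m$ such that some algorithm making at most $m$ experiments identifies the random network with probability at least $1/2$. Only experiments are counted. We ask for a correct answer, and not for uniqueness of the consistent network as in [3]. Our lower bounds therefore apply to that stronger requirement too.

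## 3 Identification Algorithm

### 3.1 Algorithms

If $q<1.2\log n$, we make $O(q\log n)$ uniformly random experiments. For each node we output a consistent function with the fewest relevant variables.

If $q\ge1.2\log n$, we maintain a set $T_v$ of nodes found to be relevant to $f_v$, listed in a fixed order. Fix a small constant $\theta>0$ with $H_2(12\theta)\le0.01$, and a large constant $C$. STEPs (2)–(4) are skipped if $q\ge3\log n$.

**(1)** Query $\lceil CK\log n\rceil$ independent pairs $(x,x')$, where $x$ is uniform and $x'$ is obtained by flipping each bit independently with probability $1/(2K)$. For all $u,v$, compute the frequency of $f_v(x)\ne f_v(x')$ among the pairs in which $u$ is flipped, and among the other pairs. Put $u$ in $T_v$ if the first frequency exceeds the second by at least $\theta/6$.

**(2)** Let $t$ be the least even integer with $t\ge\Lambda+4K$. Let $\mathcal F$ be the set of binary strings of length $t$ and weight $t/2$ that begin with 1. For each $c\in\{0,1\}^{K-2}$ make $t$ experiments. In these, every $T_v$ of size $K-2$ is held at $c$, and every other node runs through a string drawn independently and uniformly from $\mathcal F$.

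**(3)** Consider the nodes $v$ with $|T_v|=K-2$ whose output varied for some $c=c_v$ in STEP (2). Hold each such $T_v$ at $c_v$, and make $\lceil C\log n\rceil$ experiments with all other nodes uniformly random. Fit a function of at most two of these other nodes to the outputs of $v$, and add its relevant nodes to $T_v$.

**(4)** For each $c\in\{0,1\}^{K-1}$ make two experiments. Every $T_v$ of size $K-1$ is held at $c$, and the other nodes are first all 0 and then all 1. Next, hold $T_v$ at $c_v$ for each such $v$ whose output changed at some $c=c_v$. Let the other nodes spell their binary indices in $\lceil\log n\rceil$ experiments. Read off the last input of $v$ and add it to $T_v$.

**(5)** Find by exhaustive search vectors $a_u\in\mathbb F_2^K$ such that $(a_u)_{u\in T_v}$ is linearly independent for every $v$. Query the $q$ patterns $(\langle y,a_u\rangle)_{u\in V}$, $y\in\mathbb F_2^K$. Each $T_v$ receives all of its assignments, so all truth tables can be read.

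The algorithm gives up if an instruction cannot be carried out.

### 3.2 Analysis

STEP (5) rests on the following theorem, which is proved in Section 4.

**Theorem 1.** If $\log n\le 2^K\le\sqrt n$, then w.h.p. there are vectors $a_u\in\mathbb F_2^K$ $(u\in V)$ such that $(a_u)_{u\in S_v}$ is a basis of $\mathbb F_2^K$ for every $v\in V$.

Call $u\in S_v$ a *weak input* of $v$ if its influence on $f_v$ is less than $\theta$.

**Proposition 1.** If $q\ge1.2\log n$, then w.h.p. no node has three weak inputs, and the tuples of the nodes having a weak input are pairwise disjoint. If $q\ge3\log n$, then w.h.p. there are no weak inputs.

(Proof) Suppose that $j\le3$ specified positions of a truth table are weak. Partition the table into $q/2^j$ subcubes along these positions. The table is nonconstant on at most $j\theta q/2$ of the subcubes, and these contain at most $12\theta q$ entries. It is therefore within distance $12\theta q$ of one of $2^{q/2^j}$ tables. This has probability at most $2^{-(0.99-2^{-j})q}$.

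Let $q\ge1.2\log n$. The expected number of nodes with three weak inputs is at most $nK^3n^{-1.038}=o(1)$. Two tuples intersect with probability at most $K^2/n$, independently of the tables. So the expected number of intersecting pairs in question is at most $n^2(Kn^{-0.588})^2K^2/n=o(1)$. If $q\ge3\log n$, the expected number of weak inputs is at most $nKn^{-1.47}=o(1)$. □

**Theorem 2.** The algorithms identify the network w.h.p.

(a) If $q<1.2\log n$, they use $O(q\log n)$ experiments in one batch.

(b) If $q\ge1.2\log n$, they use at most $q+q\Lambda/4+O(K\log n)$ experiments in at most six batches. Two batches suffice if $q\ge3\log n$.

(Proof) (a) Let $s=\lceil6\log n\rceil$. By Chernoff's bound, w.h.p. $O(q\log n)$ random patterns give every assignment to every $S_v$ at least $s$ times. Fix $f=f_v$ with relevant set $R$. Condition on the values of $R$ in all patterns, and assume that each assignment of $R$ occurs at least $s$ times.

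Let $g\ne f$ have relevant set $T$ with $|T|\le|R|$. If $T=R$, then $g$ is inconsistent. Otherwise $j=|R\setminus T|\ge1$ and $|T\setminus R|\le j$. Choose an assignment of $R\cap T$ under which $f$ is nonconstant. Say that $f=1$ on $w$ of its $2^j$ extensions to $R$, where $0<w<2^j$, and select $s$ patterns for each extension. On these patterns the values of $g$ are independent bits with a common mean $p$. They all agree with $f$ with probability

$$\big(p^w(1-p)^{2^j-w}\big)^s\le\binom{2^j}{w}^{-s}\le n^{-6j}.$$

There are at most $K^j(n+1)^j\le n^{2j}$ choices of $T$, and at most $2^q\le n^{1.2}$ functions for each. Summing over $v$ and $j$ bounds the error probability by $\sum_{j\ge1}n^{2.2-4j}=o(1)$.

(b) Assume the conclusions of Proposition 1. Let $\hat f(T)$ denote the Fourier coefficients of $(-1)^{f_v}$. The two conditional probabilities estimated in STEP (1) differ by

$$\sum_{T\ni u}\hat f(T)^2(1-1/K)^{|T|-1}.$$

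This is zero if $u$ is irrelevant, and it is always at least $1/e$ times the influence of $u$. For large $C$, the Chernoff–Hoeffding bounds show that w.h.p. all $2n^2$ frequencies have error less than $\theta/12$. Then $T_v$ contains only relevant nodes, and it contains all inputs that are not weak.

Consequently $|T_v|\ge K-2$, and the nodes with $|T_v|<K$ have disjoint tuples. The sets held fixed in STEPs (2)–(4) thus never overlap, and none of them contains a missing input of another such node.

Consider STEP (2). Two distinct strings of $\mathcal F$ display all four pairs of bits. They share their first 1, neither support contains the other, and the union of the supports has size less than $t$. (This is the classical construction in [7].) Also

$$\rho:=1/|\mathcal F|\le2(t+1)2^{-t}\le2^{1-\Lambda}q^{-3},$$

since $t+1\le q$.

Fix $v$ and two positions of $S_v$. The $q/4$ assignments of the other positions give independent random functions of two variables, each constant with probability $1/8$. A nonconstant one is overlooked only if the two inputs receive the same string. The probability that some restriction is nonconstant, and that the strings coincide for all nonconstant restrictions, is

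$$\Big(\frac{1+7\rho}{8}\Big)^{q/4}-\Big(\frac18\Big)^{q/4}\le 4q\rho\,2^{-3q/4}.$$

Since $n2^{-3q/4}\le2^\Lambda$, the sum over all $v$ and all pairs of positions is at most $8K^2/q^2=o(1)$. So w.h.p. every $v$ with $|T_v|=K-2$ and a missing relevant input enters STEP (3).

In STEP (3) there are $O(n^2)$ candidate functions per node, and two distinct candidates disagree on at least $1/16$ of all patterns. Hence w.h.p. all fitted functions are correct, and each adds one or two relevant nodes. STEP (4) finds the last input whenever it is relevant. Now every $T_v$ is the relevant set of $f_v$, and STEP (5) succeeds w.h.p. by Theorem 1.

STEPs (1) and (5) cost $O(K\log n)+q$. STEPs (2)–(4) cost $q\Lambda/4+O(Kq+\log n)$, and they are executed only when $q<3\log n$. □

### 3.3 Lower Bounds

Part (a) of the next theorem is the counting argument of [3], adapted to the random model. Parts (b) and (c) use the device of fixing all but a few inputs, as in [4,7,13]. The new point is that (b) holds against adaptive algorithms.

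**Theorem 3.**

(a) $m(n,K)\ge q+\frac13K\log n$.

(b) $m(n,K)>\frac q4(\Lambda-6)$.

(c) An algorithm that uses one batch and succeeds with probability at least $1/2$ makes more than $\frac q4(\log n-2)$ experiments.

(Proof) By averaging, we may assume that the algorithm is deterministic. Let it make $m$ experiments. A function $g$ with $k\le K$ relevant variables satisfies

$$\Pr(f_v=g)=2^{-q}\binom{n-k}{K-k}\Big/\binom nK.\tag{1}$$

The fraction of tables on $k$ variables that depend on all of them is $1,\frac12,\frac58$ for $k=0,1,2$. For $k\ge3$ it is at least $1-k2^{-2^{k-1}}\ge\frac{13}{16}$.

(a) W.h.p. at least $n/2$ nodes have $K$ relevant inputs. By (1), each such network has probability at most $2^{-qn}\binom nK^{-n/2}$. The algorithm has at most $2^{mn}$ possible answers. Its success probability is therefore $o(1)$ if $m\le q+\frac12\log\binom nK-1$. Finally, $\log\binom nK\ge(1-o(1))K\log n$.

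For (b) and (c), put $t=\lfloor4m/q\rfloor$ and $n'=n-K+2$. We use the following observation, valid when $2^t\le n/4$.

$(*)$ *For any $m$ patterns and any set $T$ of $K-2$ nodes, there is an assignment $c$ of $T$ with the following property. At least $2^{-t}\binom{n'}2$ ordered pairs $(u,u')$ of distinct nodes outside $T$ satisfy $x_u=x_{u'}$ in every given pattern with $x_T=c$.*

Indeed, some $c$ occurs at most $t$ times. The patterns in which it occurs divide the $n'$ other nodes into at most $2^t$ classes. By convexity, the number of pairs is at least $n'(n'2^{-t}-1)\ge2^{-t}\binom{n'}2$.

(b) We may assume $\Lambda\ge6$. Suppose that $m\le\frac q4(\Lambda-6)$, so that $t\le\Lambda-6$. Call a function *short* if it has exactly $K-2$ relevant variables. A table ignores its last two positions with probability $2^{-3q/4}$, and it is then short with probability at least $1/2$. The number of short $f_v$ is thus binomial with mean at least $2^{\Lambda-1}\ge32$. By Chernoff's bound, it is below $2^{\Lambda-2}$ with probability at most $e^{-4}$.

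Fix a possible record $(x^1,y^1),\dots,(x^m,y^m)$ of the algorithm. This record occurs exactly when $f_v(x^i)=y^i_v$ for all $v$ and $i$. Hence the functions $f_v$ remain independent given the record, although the experiments were adaptive. Each has the distribution (1), conditioned on consistency.

Let $g$ be short, with relevant set $T$, and consistent with the outputs of $v$. For each pair supplied by $(*)$, the function

$$g(x)\oplus\mathbf 1[x_T=c,\ x_u=1,\ x_{u'}=0]$$

is also consistent, and these functions are distinct. By (1), each has at least $1/\binom{n'}2$ times the probability of $g$. The conditional probability that $f_v=g$ is therefore at most $(1+2^{-t})^{-1}$.

It follows that an answer containing at least $2^{\Lambda-2}$ short functions is correct with conditional probability at most

$$(1+2^{-t})^{-2^{\Lambda-2}}\le2^{-2^{\Lambda-2-t}}\le2^{-16}.$$

Any other answer is correct only if the network has fewer than $2^{\Lambda-2}$ short functions. The success probability is at most $e^{-4}+2^{-16}<1/2$.

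(c) Suppose that $m\le\frac q4(\log n-2)$, and apply $(*)$ to the first $K-2$ entries of $S_v$. With probability at least $2^{-t-1}$, independently for each $v$, some assignment of $S_v$ never occurs. Even given the wiring and all OUTPUTs, the unseen table entries are independent fair bits. The success probability is at most $(1-2^{-t-2})^n\le1/e$. □

We can now state the main theorem.

**Theorem 4.** For sufficiently large $n$ and $2\le K\le\frac12\log n$,

$$m(n,K)=2^K+\Theta(K\log n+2^K\Lambda).$$

If also $2^K\ge1.2\log n$, then $m(n,K)=2^K+2^{K-2}\Lambda\pm O(K\log n)$.

(Proof) The upper bounds follow from Theorem 2, because $q<1.2\log n$ implies $\Lambda>0.1\log n$. Theorem 3 gives $m(n,K)-q\ge\max\{\frac13K\log n,\ \frac q4(\Lambda-10)\}$. This yields both lower bounds, because $q<\frac43\log n$ whenever $\Lambda>0$. □

In particular, choose $K$ with $\frac12\log n<2^K\le\log n$. Then $m(n,K)=\Theta(\log^2n)$, whereas $m(n,K+2)=\Theta(\log n\log\log n)$.

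## 4 Expression Patterns Generated from a Linear Code

We now prove Theorem 1. In this section $\log n\le q\le\sqrt n$, so $K\to\infty$. A quantity is *exponentially small* if it is at most $2^{-cK}$ for an absolute constant $c>0$. This property is preserved by multiplication by a fixed power of $K$. The quantity $(q\log n)/n$ is exponentially small.

Random vectors turn only about 29% of the tuples into bases. We first obtain bases for almost all tuples, with some freedom left over. We then use that freedom to repair the remaining tuples. Three general techniques are borrowed: comparison with a planted model [1], amplification of a small probability by concentration [6], and closure of an exceptional set in a sparse random structure [8].

### 4.1 Almost All Tuples

A *labeling* is a family $\Phi=(a_u)_{u\in V}$ of vectors in $\mathbb F_2^K$. Let $M_v$ be the matrix whose $j$-th column is $a_{u_{vj}}$. If $M_v$ is invertible, let $h_{vj}$ be the $j$-th row of $M_v^{-1}$, regarded as a linear form. Replacing column $j$ by a vector $a$ preserves invertibility exactly when $h_{vj}(a)=1$.

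Let $W\subseteq V$, and suppose that $M_v$ is invertible for all $v\in W$. For $v\in W$, a position $i\ne j$ is a *spare* for $(v,j)$ if

$$h_{vj}\notin\operatorname{span}\{h_{v'i'}:\ v'\in W\setminus\{v\},\ u_{v'i'}=u_{vi}\}.$$

We call $W$ *flexible* under $\Phi$ if, in addition, every $(v,j)$ with $v\in W$ has at least $K/10$ spares. Every subset of a flexible set is flexible.

The *planted model* is defined as follows. Fix numbers $n_c\in\{\lfloor n/q\rfloor,\lceil n/q\rceil\}$, for $c\in\mathbb F_2^K$, with sum $n$. Choose $\Phi$ uniformly among the labelings that use each $c$ exactly $n_c$ times. Independently for each $v$, choose a uniform invertible matrix $M_v$. Then choose each $u_{vj}$ independently and uniformly among the nodes whose label is column $j$ of $M_v$.

Let $P$ be the resulting distribution of the wiring, and let $Q$ be the uniform distribution of Section 2.1.

**Proposition 2.** The relative entropy satisfies $D(P\|Q)\le\varepsilon n$ for an exponentially small $\varepsilon$.

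(Proof) All entropies refer to the planted model. Put $p=\prod_{k=1}^K(1-2^{-k})$, so that there are $p2^{K^2}$ invertible matrices. The balanced multinomial coefficient is the largest of at most $(n+1)^q$ coefficients with sum $q^n$. Hence

$$H(\Phi)\ge nK-q\log(n+1).$$

Moreover,

$$H(S\mid\Phi)\ge n\big(K^2+\log p+K\log\lfloor n/q\rfloor\big)\ge n(K\log n+\log p)-O(Kq).$$

We have $D(P\|Q)\le nK\log n-H(S)$ and $H(S)=H(\Phi)+H(S\mid\Phi)-H(\Phi\mid S)$. It thus suffices to bound $H(\Phi\mid S)/n$ by $K+\log p$ plus an exponentially small term.

Let $\phi_i\in\mathbb F_2^V$ list the $i$-th coordinates of the labels, and put $k=K-i+1$. By the chain rule, it is enough to prove

$$H(\phi_i\mid S,\phi_{<i})\le n\big(1+\log(1-2^{-k})+\eta\big)\tag{2}$$

for an exponentially small $\eta$ that does not depend on $i$.

Independently for each $v$, choose $\tau_v$ uniformly among the vectors whose first $i$ coordinates are $0,\dots,0,1$. Put $z_v=M_v^{-1}\tau_v$ and $Z=(z_v)$. Given $S$ and $\phi_{<i}$, each $z_v$ is one of the $2^k-1$ nonzero vectors annihilated by the first $i-1$ rows of $M_v$. Given $\phi_i$ as well, the $z_v$ are independent and uniform on sets of size $2^{k-1}$. Therefore

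$$I(\phi_i;Z\mid S,\phi_{<i})\le n\big(1+\log(1-2^{-k})\big).$$

Let $\zeta_v\in\mathbb F_2^V$ be the indicator vector of $\{u_{vj}:(z_v)_j=1\}$. Then $\langle\phi_i,\zeta_v\rangle=1$ for every $v$. So $S$ and $Z$ confine $\phi_i$ to a coset of

$$N=\{\psi\in\mathbb F_2^V:\ \langle\psi,\zeta_v\rangle=0\text{ for all }v\}.$$

By Jensen's inequality, (2) follows once we show that $\log\mathbb E|N|\le\eta n$.

Condition on $\Phi$. The $\zeta_v$ are then independent and identically distributed, so

$$\mathbb E|N|=\sum_\psi\Big(\frac{1+\beta(\psi)}2\Big)^n,\qquad\beta(\psi)=\mathbb E(-1)^{\langle\psi,\zeta_v\rangle}.$$

Fix $\psi$, and let $b(c)$ be the average of $(-1)^{\psi_u}$ over the nodes labeled $c$. Then

$$\beta(\psi)=\mathbb E\prod_{j:(z_v)_j=1}b(M_ve_j).$$

Let $xn$, with $x\le1/2$, be the Hamming distance from $\psi$ to the nearest vector that is constant on each label class. Since $n_c\le2n/q$, we have $\frac1q\sum_c|b(c)|\le1-x$.

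Put $\ell=\lfloor K/4\rfloor$. The vector $z_v$ is uniform among the nonzero vectors, so its weight exceeds $\ell$ except with exponentially small probability. Condition on such a $z_v$ and on $\tau_v$. Then $M_v$ is uniform among the invertible matrices with $M_vz_v=\tau_v$.

Choose $\ell$ positions in the support of $z_v$. Their unit vectors together with $z_v$ are independent. Hence the corresponding columns of $M_v$ are uniform among the $\ell$-tuples that are independent together with $\tau_v$. This distribution is within total variation distance $2^{\ell+1}/q$ of the uniform distribution on all $\ell$-tuples. Bounding the other factors by 1, we get

$$|\beta(\psi)|\le e^{-\ell x}+\eta_0$$

with $\eta_0$ exponentially small.

At most $2^{q+nH_2(x)}$ vectors $\psi$ have a given value of $x$. Therefore

$$\log\mathbb E|N|\le q+\log(n+1)+n\log(1+\eta_0)+n\max_{0\le x\le1/2}\gamma(x),$$

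where $\gamma(x)=H_2(x)+\log\frac{1+e^{-\ell x}}2$. We bound $\gamma$ on three intervals.

- If $x\ge0.1$, then $\gamma(x)\le\log(1+e^{-\ell/10})$.
- If $1/\ell\le x\le0.1$, then $\gamma(x)\le H_2(0.1)+\log\frac{1+1/e}2<0$.
- If $x\le1/\ell$, then $\frac{1+e^{-\ell x}}2\le1-\frac{\ell x}4$, so $\gamma(x)\le x\log(e/x)-\ell x/4\le2^{-\ell/4}\log e$.

The maximum is exponentially small, as required. □

**Proposition 3.** In the planted model, with probability at least $1/2$, there is a flexible set that omits only an exponentially small fraction of $V$.

(Proof) Count spares with respect to $W=V$. Fix $(v,j)$, and condition on $\Phi$ and $S_v$. For each position $i$, let $L_i$ be the list of forms $h_{v'i'}$ with $v'\ne v$ and $u_{v'i'}=u_{vi}$.

Another tuple contains $w=u_{vi}$ with probability

$$\frac{K}{(q-1)n_{a_w}}=\frac Kn\big(1+O(1/q)\big).$$

When it does, its form is by symmetry uniform among the forms $h$ with $h(a_w)=1$. The tuple contains two specified nodes of $S_v$ with probability $O(K^2/n^2)$. Its contribution to the lists is therefore within total variation distance $O(K^4/n^2)$ of a Poisson process with the same mean measure.

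The other tuples are independent. So, up to a total variation error of $O(K^4/n)$, the lists $L_i$ are independent, their lengths are Poisson with mean $K+o(1)$, and their entries are independent and uniform subject to $h(a_{u_{vi}})=1$.

Let $i\ne j$. The form $h_{vj}$ is nonzero and vanishes at $a_{u_{vi}}$. It can thus only be the sum of a nonempty sublist of $L_i$ of even size. Each such sum is uniform on a set of $2^{K-1}$ forms. If $L_i$ has length $d$, it spans $h_{vj}$ with probability at most $2^{d-K}$.

By the central limit theorem, $d\le K-1$ with probability $\frac12-o(1)$. So the $K-1$ positions are spares independently, each with probability at least $1/5$. By Chernoff's bound, the probability of fewer than $K/10$ spares is exponentially small. This remains true after adding the total variation error and summing over $j$. Delete all $v$ that fail for some $j$, and apply Markov's inequality. □

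**Proposition 4.** For a uniformly random wiring, w.h.p. some labeling has a flexible set that omits only an exponentially small fraction of $V$.

(Proof) Let $Y(S)$ be the minimum of $n-|W|$ over all labelings and flexible sets. Since subsets of flexible sets are flexible, changing one tuple changes $Y$ by at most 1. By McDiarmid's inequality [10], each of the events $Y\ge\mathbb E_QY+\lambda$ and $Y\le\mathbb E_QY-\lambda$ has $Q$-probability at most $e^{-2\lambda^2/n}$.

By Propositions 2 and 3, there is an exponentially small $\varepsilon\ge1/q$ with $D(P\|Q)\le\varepsilon n$ and $P(Y\le\varepsilon n)\ge1/2$. Every event $E$ satisfies $D(P\|Q)\ge P(E)\log(1/Q(E))-1$. Hence $Q(Y\le\varepsilon n)\ge2^{-4\varepsilon n}$.

Take $\lambda=2\sqrt\varepsilon\,n$. The lower tail bound gives $\mathbb E_QY\le3\sqrt\varepsilon\,n$. The upper tail bound then gives $Y\le5\sqrt\varepsilon\,n$ w.h.p. □

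### 4.2 The Remaining Tuples

For $U\subseteq V$ put $r(U)=K|U|-|\bigcup_{v\in U}S_v|$. Adding a tuple increases $r$ by the number of its nodes that are already covered.

**Proposition 5.** W.h.p. the following hold for a uniformly random wiring.

(a) $r(U)\le\frac76|U|$ whenever $|U|\le n/K^{15}$.

(b) Every outdegree is at most $q/4$.

(c) At most $n/q$ tuples contain a node of outdegree greater than $K^2$.

(Proof) Reveal the entries of $s\le n/K^{15}$ given tuples one at a time. Each entry repeats an earlier one with conditional probability at most $2Ks/n$. For $t=\lfloor7s/6\rfloor+1$, the probability of at least $t$ repetitions is at most

$$\binom{Ks}{t}(2Ks/n)^t\le(2eK^2s/n)^{7s/6}.$$

Multiplying by $\binom ns\le(en/s)^s$ gives $(O(K^{-1/6}))^s$. The sum over $s\ge1$ is $o(1)$, which proves (a).

A given node has outdegree at least $d$ with probability at most $(eK/d)^d$. For $d=q/4$ this is at most $2^{-Kq/8}\le n^{-K/8}$, which proves (b). Similarly, a given tuple contains a node lying in at least $K^2$ other tuples with probability at most $K(e/K)^{K^2}=o(1/q)$. Markov's inequality proves (c). □

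**(Proof of Theorem 1)** Assume the conclusions of Propositions 4 and 5. Fix the labeling $\Phi$ and the flexible set $W$. The forms $h_{vj}$ and the spares always refer to this original labeling.

*Closing the exceptional set.* Let $U_0$ consist of $V\setminus W$ and the indices of the tuples in Proposition 5(c). Then $|U_0|/n$ is exponentially small. Start with $U=U_0$. While some set $B$ of at most three indices outside $U$ satisfies $r(U\cup B)\ge r(U)+|B|+1$, add $B$ to $U$.

After $s$ indices have been added, $r(U)\ge4s/3$. At the first moment with $s>7|U_0|$, we would have both $r(U)>\frac76|U|$ and $|U|\le8|U_0|+3\le n/K^{15}$. This contradicts Proposition 5(a). So the process stops with $|U|\le8|U_0|$.

Put $A=\bigcup_{v\in U}S_v$. Call $S_v$ a *boundary tuple* if $v\notin U$ and $S_v$ meets $A$. The stopping rule for $|B|=1,2,3$ gives, respectively:

(i) A boundary tuple has exactly one node in $A$.

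(ii) Two boundary tuples share no node outside $A$.

(iii) If $S_v$ and $S_{v'}$ are different boundary tuples, then no tuple meets both $S_v\setminus A$ and $S_{v'}\setminus A$.

*Relabeling $A$.* In any nonempty $U'\subseteq U$, at most $2r(U')<3|U'|$ entries are shared with another tuple of $U'$. Some tuple therefore has at most two shared entries. By repeatedly placing such a tuple last, we order $U$ so that each tuple has at most two *old* nodes, that is, nodes occurring in earlier tuples.

Process the tuples in this order, and give new labels to their other nodes one at a time. When labeling a node $u$ of the current tuple, avoid the following vectors.

- The span of the new labels already present in the current tuple. This excludes at most $q/2$ vectors, including zero.
- For each later tuple of $U$ containing $u$, the new label of its other old node, if there is one and it has been assigned. This excludes at most $q/4$ vectors by Proposition 5(b).
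- For each boundary tuple $S_v$ with $u_{vj}=u$, the vectors $a$ such that $h_{vi}(a)=0$ for all spares $i$ of $(v,j)$. By the choice of $U_0$ there are at most $K^2$ such tuples. Each excludes at most $2^{-K/10}q$ vectors, because its forms are independent.

Fewer than $q$ vectors are excluded, so a label is always available. When a tuple is reached, its old nodes have distinct nonzero labels. There are at most two of these labels, so they are independent over $\mathbb F_2$. Hence every tuple indexed by $U$ becomes a basis.

*Repairing the boundary.* Let $S_v$ be a boundary tuple, and note that $v\in W$. By (i), it has a unique node $u_{vj}$ in $A$. Let $a$ be the new label of that node. If $h_{vj}(a)=1$, the tuple is still a basis.

Otherwise, by the choice of $a$, there is a spare $i$ of $(v,j)$ with $h_{vi}(a)=1$. Put $w=u_{vi}$. Since $w\notin A$, every tuple containing $w$ has its index outside $U$, and hence in $W$. By the definition of a spare, there is a vector $d$ with

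$$h_{vj}(d)=1,\qquad h_{v'i'}(d)=0\quad\text{whenever }v'\ne v,\ u_{v'i'}=w.$$

Replace $a_w$ by $a_w+d$. Written in the original basis, the new matrix of $S_v$ differs from the identity only in columns $j$ and $i$. Its determinant is

$$h_{vj}(a)\,h_{vi}(a_w+d)+h_{vi}(a)\,h_{vj}(a_w+d)=0+1\cdot1=1.$$

Make these repairs for all boundary tuples. They do not touch the tuples indexed by $U$. By (ii), no boundary tuple is touched by the repair of another. Every remaining tuple avoids $A$ and, by (iii), contains at most one altered node. The corresponding form of that tuple vanishes on the added vector $d$, so the tuple remains a basis. All $n$ tuples are now bases. □

## 5 Discussions

For random networks with $2\le K\le\frac12\log n$, Theorem 4 shows how far the number of experiments in [3] can be reduced. If $n\le2^{\frac34 2^K}$, the counting bound is attained up to an additive $O(K\log n)$. If moreover $K\log n=o(2^K)$, the optimum is $(1+o(1))2^K$. If instead $2^K\le\log n$, every algorithm needs order $2^K\log n$ experiments, and adaptive choice gains at most a constant factor over random patterns.

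The constant $\frac34$ comes from rules that ignore two inputs. Rules that ignore one input are much more frequent. Near the transition they are nevertheless harmless, because the all-0 and all-1 patterns test every candidate input at once. No bounded number of patterns tests every *pair* of candidates.

The results are asymptotic, and they assume that arbitrary states can be imposed and observed without error. We have not determined the constant in the term $K\log n$, or the leading constant when $2^K<1.2\log n$. The range $K>\frac12\log n$ is not treated. Finally, Proposition 4 is an existence proof, and it remains open whether the $2^K$ patterns of Theorem 1 can be found in polynomial time.
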